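# Stochastic symmetry-breaking in the Gaussian Hopfield model with o(N) patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Hopfield model with $N$ spins and $M$ Gaussian patterns at a fixed inverse temperature $\beta>1$. For $2\le M\le N$, the mean squared Wasserstein distance from the overlap distribution to the nearest symmetric pair of point masses is shown to be of exact order $\sqrt{M/N}$. In this range and in this sense, the selection of one random pair, found by Bovier, van Enter and Niederhauser for fixed $M$, occurs precisely when $M=o(N)$. For nondecreasing $M\to\infty$ with $M=o(N)$ we identify the metastate and show that the Gibbs states in distinct proportional volumes are asymptotically independent. The empirical metastate then converges in probability along the full sequence of volumes. It converges almost surely if $(\ln\ln N)^{100}\le M\le N(\ln\ln N)^{-100}$, and it almost surely diverges if $M=o(\ln\ln N)$.

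## 1. Introduction: a rotation symmetry of growing dimension

This paper establishes the chaotic pairs picture for the Gaussian Hopfield model with any sublinear number of patterns, and describes how the selected pair changes with the volume.

In the chaotic pairs picture of Newman and Stein [NS], a system has infinitely many pure states, but a large finite volume sees just one of them and its spin flip. The law of this pair is the metastate [AW, NS]. Bovier, van Enter and Niederhauser [BEN] proved that two Gaussian patterns produce this behaviour. The distribution of the disorder is rotation invariant, and each sample breaks the invariance by selecting two antipodal points on a circle. They noted that the same holds for any fixed number of patterns, and left the case of a growing number open.

A Potts version with finitely many patterns was treated in [ES]. For Bernoulli patterns, Külske [K] studied metastates when their number is fixed. Bovier and Gayrard [BG] considered small positive load and, after selecting one pattern, obtained product measures with Gaussian random fields. For Gaussian patterns at positive load, a formula for the free energy was recently announced in [CCM] and proved in [ABC+]. We know of no earlier description of the metastate for a diverging number of Gaussian patterns.

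Let $\xi=(\xi_i^\mu)_{i,\mu\in\mathbb N}$ be independent standard Gaussian variables with joint law $\mathbb P$. In a system with $M$ patterns we write $\xi_i=(\xi_i^1,\dots,\xi_i^M)$, and we regard $\mathbb R^M$ as a subspace of $\mathbb R^{M+1}$. For $\sigma\in\{-1,1\}^N$, the overlap and the Gibbs measure are
$$
m_N(\sigma)=\frac1N\sum_{i=1}^N\sigma_i\xi_i,\qquad 
\mu_N(\sigma)=\frac{2^{-N}}{Z_N}\,e^{\beta N|m_N(\sigma)|^2/2}.
$$
Let $\mathcal Q_N$ be the law of $m_N$ under $\mu_N$. We extend $\mu_N$ to $\{-1,1\}^{\mathbb N}$ by independent fair signs, and we use the weak topology on measures.

Throughout, $\beta>1$ is fixed, $g$ is a standard Gaussian variable, and $r^*$ is the positive solution of $r=\mathbb E\,g\tanh(\beta rg)$. Positive constants $c,C$ depend only on $\beta$ and may change from line to line. Put
$$
d(z,y)=\min(|z-y|,|z+y|),\qquad \Delta_N(y)=\int d(z,y)^2\,\mathcal Q_N(dz).
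$$
Since $\mathcal Q_N$ is even, $\Delta_N(y)$ is the squared 2-Wasserstein distance between $\mathcal Q_N$ and $\frac12(\delta_y+\delta_{-y})$.

**Theorem 1.** *For all $2\le M\le N$ there is a random vector $u_N$, uniformly distributed on the unit sphere of $\mathbb R^M$, such that*
$$
c\sqrt{M/N}\;\le\;\mathbb E\inf_{y\in\mathbb R^M}\Delta_N(y)\;\le\;\mathbb E\,\Delta_N(r^*u_N)\;\le\;C\sqrt{M/N}.
$$

For fixed $M$ this gives the convergence in Theorem 3 of [BEN], together with its exact rate. It also shows that $M=o(N)$ is the exact range in which that conclusion persists.

To describe the spins, define for $h\in\mathbb R^{\mathbb N}$ the mixture of two product measures
$$
\nu_h(\sigma_1=s_1,\dots,\sigma_k=s_k)=\frac12\prod_{i\le k}\frac{e^{\beta s_ih_i}}{2\cosh\beta h_i}+\frac12\prod_{i\le k}\frac{e^{-\beta s_ih_i}}{2\cosh\beta h_i}.
$$
Let $\kappa$ be the law of $\nu_h$ when the $h_i$ are independent $\mathcal N(0,r^{*2})$ variables.

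**Corollary 2.** *If $M(N)\to\infty$ and $M(N)/N\to0$, then $(\xi,\mu_N)$ converges in law to $\mathbb P\otimes\kappa$. Thus the Aizenman–Wehr metastate is $\kappa$, for almost every $\xi$.*

For fixed $M$ the metastate depends on $\xi$. Moreover, the states in the volumes $tN$ are then governed by a Gaussian process that is correlated across all $t>0$, and convergence of the empirical metastate was obtained in [BEN, Section 4] along sparse sequences of volumes. An arbitrarily slow growth of $M$ changes all of this.

**Theorem 3.** *Let $M(N)$ be nondecreasing, with $M(N)\to\infty$ and $M(N)/N\to0$. For $0<t_1<\dots<t_l$,*
$$
\big(\xi,\mu_{\lfloor t_1N\rfloor},\dots,\mu_{\lfloor t_lN\rfloor}\big)\longrightarrow\mathbb P\otimes\kappa^{\otimes l}\quad\text{in law}.
$$

In the language of [BG, BEN], the superstate has independent values at distinct times.

**Theorem 4.** *Under the hypotheses of Theorem 3, let $\kappa_N=\frac1N\sum_{n\le N}\delta_{\mu_n}$.*

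*(i) $\kappa_N\to\kappa$ in probability.*

*(ii) If $(\ln\ln N)^{100}\le M(N)\le N(\ln\ln N)^{-100}$ for large $N$, then $\kappa_N\to\kappa$ almost surely.*

*(iii) If $M(N)=o(\ln\ln N)$, then almost surely $\kappa_N$ does not converge.*

Section 2 proves Theorem 1 and Corollary 2. Section 3 studies the extrema of the random field that breaks the symmetry, and shows that their positions are unstable under the addition of sites. Theorems 3 and 4 are deduced in Section 4.

**Remark.** The lower bound in Theorem 1 concerns $\mathcal Q_N$; we make no claim about spin marginals at positive load. The exponent $100$ is not optimized, and we do not decide almost sure convergence outside the ranges (ii) and (iii).

## 2. Concentration

We write $\alpha=M/N\le1$ and $\rho(F)=\int F\,d\rho$. For $z\ne0$ we put $\hat z=z/|z|$ and $x=x(z)=|z|-r^*$. The operator norm of the $N\times M$ pattern matrix is $\|\xi\|$, and $\mathcal F_n$ is generated by all $\xi_i^\mu$ with $i\le n$. We use Gaussian concentration, symmetrization and the contraction principle as in [LT].

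Sample $\sigma$ from $\mu_N$ and add to $m_N(\sigma)$ an independent $\mathcal N(0,(\beta N)^{-1}I)$ vector. The resulting vector $z$ has law
$$
\rho_N(dz)\propto e^{W_N(z)}dz,\qquad W_N=\sum_{i\le N}X_i,\qquad X_i(z)=\ln\cosh(\beta\xi_i\cdot z)-\tfrac\beta2|z|^2 .
$$
Given $z$, the spins are independent, with weights $e^{\beta\sigma_i\xi_i\cdot z}$. Also
$$
Z_N=(\beta N/2\pi)^{M/2}\int e^{W_N(z)}dz. \tag{2.1}
$$

The mean $\mathbb EX_i(z)=p(|z|)$ satisfies $p'(r)=\beta r\,(\beta\,\mathbb E\,\mathrm{sech}^2(\beta rg)-1)$. The bracket has a strictly negative derivative for $r>0$, and it decreases from $\beta-1$ to $-1$. Hence, with $p^*=p(r^*)$,
$$
cx^2\le p^*-p(|z|)\le Cx^2. \tag{2.2}
$$

Let $\overline W_J=\sum_{i\in J}(X_i-\mathbb EX_i)$, and write $\overline W_N$ when $J=\{1,\dots,N\}$. The symmetry is broken by the field
$$
G_N(u)=\overline W_N(r^*u)=\sum_{i\le N}\varphi(\xi_i\cdot u),\qquad |u|=1,
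$$
where $\varphi(y)=\ln\cosh(\beta r^*y)-\mathbb E\ln\cosh(\beta r^*g)$. Its maximum is denoted by $G_N^*$. Expansion in Hermite polynomials gives
$$
\mathbb E\,\varphi(\xi_1\cdot u)\varphi(\xi_1\cdot u')=f(u\cdot u'),\qquad f(q)=\sum_{j\ge1}c_jq^{2j},\quad c_j\ge0, \tag{2.3}
$$
with $2c_1=(\mathbb E\varphi''(g))^2>0$. All derivatives of $\varphi$ are bounded, so $f\in C^\infty[-1,1]$.

We measure how far a probability measure $\rho$ is from an antipodal pair of radius $r^*$ by
$$
D(\rho)=\rho^{\otimes2}\big(1-(\hat z\cdot\hat z')^2\big)+\rho(x^2).
$$
Let $u$ be a top unit eigenvector of $S=\rho(\hat z\hat z^T)$. Since $\operatorname{Tr}S=1$, we have $\rho((\hat z\cdot u)^2)\ge\operatorname{Tr}S^2$. Together with $d(\hat z,u)^2\le2(1-(\hat z\cdot u)^2)$, this gives
$$
\rho\big(d(z,r^*u)^2\big)\le CD(\rho). \tag{2.4}
$$
We choose $u_N$ uniformly among the top unit eigenvectors associated with $\rho_N$. By rotation invariance it is uniform on the sphere.

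**Proposition 2.1.** *(i) For $M\le N$, $\mathbb ED(\rho_N)\le C\sqrt\alpha$.*

*(ii) If $M(N)$ is nondecreasing and $o(N)$, then $\frac1N\sum_{n\le N}\min(1,D(\rho_n))\to0$ almost surely.*

The reason is that a spread-out measure gains more than $p^*$ in free energy from each new site, while the total free energy leaves little room for such gains. The use of free energy increments to prove localization comes from directed polymers [CH, CSY]. We need three lemmata.

**Lemma 2.2.** *Let $Y$ be a continuous process on $A\subset\mathbb R^M$ whose increments have subgaussian norm at most $|z-z'|$. Then*
$$
[Y]:=\sup_{z\neq z'}\frac{|Y(z)-Y(z')|}{|z-z'|^{1/2}(1+|z|+|z'|)}
$$
*satisfies $\mathbb P([Y]>C(\sqrt M+t))\le e^{-t^2}$ for $t\ge0$.*

**Proof.** For $j,l\ge0$, let $T_{j,l}$ be a $2^{j-l}$-net of $A\cap\{|z|\le2^j\}$ with at most $(3\cdot2^l)^M$ points. By a union bound, outside an event of probability $e^{-t^2}$,
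$$
|Y(y)-Y(y')|\le C(\sqrt M+t)\sqrt{1+j+l}\,|y-y'|
$$
for all $j,l$ and all $y,y'\in T_{j,l}\cup T_{j,l+1}$. Given $z\ne z'$, take the least $j$ with $|z|,|z'|\le2^j$, and the $l$ with $2^{j-l}<|z-z'|\le2^{j-l+1}$. Chaining from level $l$ bounds the increment by $C(\sqrt M+t)\sqrt{1+j+l}\,2^{j-l}$. This is at most $C(\sqrt M+t)2^j|z-z'|^{1/2}$. ♢

Since $\ln\cosh$ is 1-Lipschitz, the lemma gives, in every dimension $M$,
$$
\mathbb P\big([\overline W_J]>C\sqrt{|J|}(\sqrt M+t)\big)\le e^{-t^2}. \tag{2.5}
$$
Set
$$
\lambda_N=[\overline W_N]/N,\qquad \omega_N=\lambda_N^{4/3}+\lambda_N^4+\alpha^{2/3}.
$$
Then $\mathbb E\lambda_N\le C\sqrt\alpha$ and $\mathbb E\omega_N\le C\alpha^{2/3}$. With probability at least $1-e^{-M}$ we have $\lambda_N\le C\sqrt\alpha$. If $M=o(N)$, then $\lambda_N,\omega_N\to0$ almost surely.

**Lemma 2.3.** *Both $\sup W_N$ and $\ln Z_N$ are at most $Np^*+CN(\lambda_N+\omega_N)$. Moreover,*
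$$
\rho_N\big(\exp\{cNx^2+G_N^*-G_N(\hat z)\}\big)\le e^{CN\omega_N}. \tag{2.6}
$$

**Proof.** We have $|\overline W_N(z)-G_N(\hat z)|\le CN\lambda_N(|x|^{1/2}+|x|^{3/2})$. Young's inequality and (2.2) give
$$
W_N(z)\le Np^*+G_N(\hat z)-2cNx^2+CN\omega_N. \tag{2.7}
$$
Since $\overline W_N(0)=0$, also $|G_N|\le CN\lambda_N$. From $x^2\ge|z|^2/2-r^{*2}$ and $N\ge M$ we get $\int e^{-cNx^2}dz\le(C/M)^{M/2}$. Finally, $M\ln(C/\alpha)\le CN\omega_N$. With (2.1), these facts prove the first assertion.

Let $u^*$ maximize $G_N$. On the ball of radius $\alpha$ about $r^*u^*$,
$$
W_N\ge Np^*+G_N^*-CN(\alpha^2+\lambda_N\alpha^{1/2})\ge Np^*+G_N^*-CN\omega_N .
$$
This ball has volume at least $\alpha^M(c/M)^{M/2}$, which bounds the normalization of $\rho_N$ from below. Bounding the numerator by (2.7) gives (2.6). ♢

By Jensen's inequality, (2.6) implies
$$
\rho_N(x^2)\le C\omega_N,\qquad \rho_N(G_N^*-G_N(\hat z))\le CN\omega_N. \tag{2.8}
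$$
It also implies, for each fixed $K$ and all large $N$,
$$
\rho_N(e^{K|z|^2})\le C_K\quad\text{on }\{\omega_N\le1\}. \tag{2.9}
$$

**Lemma 2.4.** *For a deterministic probability measure $\rho$ on $\mathbb R^M\setminus\{0\}$ with finite second moment,*
$$
\mathbb E\ln\rho(e^{X_1})\ge p^*+cD(\rho)-C\rho(x^2).
$$

**Proof.** Write $X=X_1(z)$, $X'=X_1(z')$ and $\chi(y)=\min(1,y^2)$. By Jensen's inequality,
$$
\ln\rho(e^{X})=\ln\rho^{\otimes2}\Big(e^{(X+X')/2}\cosh\tfrac{X-X'}2\Big)\ge\rho(X)+c\,\rho^{\otimes2}(\chi(X-X')).
$$
By (2.2), $\mathbb E\rho(X)\ge p^*-C\rho(x^2)$.

Let $Y=\varphi(\xi_1\cdot\hat z)-\varphi(\xi_1\cdot\hat z')$ and $q=\hat z\cdot\hat z'$. By (2.3), $\mathbb EY^2\ge2c_1(1-q^2)$. Since $\varphi$ is even and Lipschitz, $\mathbb EY^4\le Cd(\hat z,\hat z')^4\le C(1-q^2)^2$. The Paley–Zygmund inequality yields $\mathbb E\chi(Y)\ge c(1-q^2)$.

The $L^2$ norm of $X-X_1(r^*\hat z)$ is at most $C(|x|+x^2)$, so $\mathbb E\chi(X-X_1(r^*\hat z))\le Cx^2$. Using $\chi(y_1+y_2+y_3)\le3\sum_j\chi(y_j)$, we obtain
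$$
\mathbb E\chi(X-X')\ge c(1-q^2)-Cx(z)^2-Cx(z')^2 .
$$
Integrating over $z,z'$ proves the lemma. ♢

**Proof of Proposition 2.1.** (i) Add one site, keeping $M$ fixed. Jensen's inequality gives
$$
\ln\rho_N(e^{X_{N+1}})=-\ln\rho_{N+1}(e^{-X_{N+1}})\le\rho_{N+1}(X_{N+1}).
$$
The sites are exchangeable, so the right side has expectation $\mathbb E\rho_{N+1}(W_{N+1})/(N+1)$. By Lemma 2.3 this is at most $p^*+C\sqrt\alpha$. Now apply Lemma 2.4 conditionally on $\mathcal F_N$, and use (2.8).

(ii) Let $Y_n=\ln\rho_n(e^{X_{n+1}})$, computed in dimension $M(n)$. Adding patterns can only increase the partition function, so (2.1) gives $Y_n\le\ln Z_{n+1}-\ln Z_n$. By Lemma 2.3, $\limsup\frac1N\sum_{n\le N}Y_n\le p^*$ almost surely.

On $\{\omega_n\le1\}$, for large $n$, (2.9) gives
$$
Y_n\ge-\tfrac\beta2\rho_n(|z|^2)\ge-C,\qquad \mathbb E[e^{Y_n}|\mathcal F_n]=\rho_n(e^{(\beta^2-\beta)|z|^2/2})\le C .
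$$
The martingale differences $(Y_n-\mathbb E[Y_n|\mathcal F_n])1_{\{\omega_n\le1\}}$ are therefore bounded in $L^2$, and their averages tend to zero almost surely. Since $\mathbb E[Y_n|\mathcal F_n]\ge p^*+cD(\rho_n)-C\omega_n$ and $\omega_n\to0$, the claim follows. ♢

**Proof of Theorem 1.** The coupling of $z$ and $m_N$ gives $\Delta_N(y)\le2\rho_N(d(z,y)^2)+2\alpha/\beta$. The upper bound follows from (2.4) and Proposition 2.1.

For the lower bound it suffices to bound $\mathbb E\inf_{|v|=1}\mathcal Q_N(\operatorname{dist}(\cdot,\mathbb Rv)^2)$ from below. Note that
$$
\mathcal Q_N(\operatorname{dist}(\cdot,\mathbb Rv)^2)=\rho_N(\operatorname{dist}(\cdot,\mathbb Rv)^2)-\frac{M-1}{\beta N}. \tag{2.10}
$$

*Small $\alpha$.* Let $\nabla_S$ and $\Delta_S$ be the gradient and Laplacian in the variable $\hat z$. With $y=\beta\xi_i\cdot z$,
$$
\Delta_SX_i(z)=\beta^2|z|^2|\xi_i|^2\,\mathrm{sech}^2y-y^2\,\mathrm{sech}^2y-(M-1)\,y\tanh y .
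$$
This variable is centered, because $\mathbb EX_i$ is radial. The three functions of $y$ that appear are Lipschitz. Symmetrization and contraction, applied to each term, show that $I=\sup_{|z|\le2r^*}|\Delta_SW_N(z)|$ satisfies
$$
\mathbb EI\le C\big(\sqrt{N\,\mathbb E|\xi_1|^6}+M\sqrt{NM}\big)\le CM\sqrt{NM}.
$$

For $r\le2r^*$, let $\pi_r$ be the law of $\hat z$ under $\rho_N$ given $|z|=r$. Integration by parts gives $\pi_r(|\nabla_SW_N|^2)=-\pi_r(\Delta_SW_N)\le I$. The function $\psi=1-(\hat z\cdot v)^2$ satisfies $\Delta_S\psi=2(M-1)-2M\psi$ and $|\nabla_S\psi|^2\le4\psi$. Therefore
$$
2(M-1)-2M\pi_r(\psi)=-\pi_r(\nabla_S\psi\cdot\nabla_SW_N)\le2\sqrt{\pi_r(\psi)I}.
$$
As $M\ge2$, this forces $\pi_r(\psi)\ge\min(1/4,M^2/(16I))$, for all $v$.

If $\alpha$ is small, Markov's inequality and (2.8) show that, with probability at least $1/2$, both $I\le CM\sqrt{NM}$ and $\rho_N(r^*/2\le|z|\le2r^*)\ge1/2$ hold. On this event (2.10) is at least $c\sqrt\alpha-\alpha$ for every $v$. This proves the bound for $\alpha\le\alpha_0$, with a suitable $\alpha_0>0$.

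*The range $\alpha_0<\alpha\le1$.* With probability tending to one as $N\to\infty$, we have $\|\xi\|\le3\sqrt N$ and $\min_i|\xi_i|^2\ge M/2$. Then $|m_N|\le3$, so $\rho_N(|z|\le5)\ge1/2$. For $|z|\le5$, at least half of the sites satisfy $(\xi_i\cdot z)^2\le450$. The conditional covariance of $m_N$ given such a $z$ is
$$
N^{-2}\sum_i\mathrm{sech}^2(\beta\xi_i\cdot z)\,\xi_i\xi_i^T .
$$
Its trace is at least $c\alpha_0$ and its norm is at most $9/N$. This gives the bound for large $N$. For the finitely many remaining pairs $(N,M)$ the expectation is positive, since almost surely the points $m_N(\sigma)$ do not lie on one line. ♢

We now pass to the spins. Fix $k$ and let $\mathbb E_k$ integrate over the sites $1,\dots,k$. Let $\rho'_N,\omega'_N,u'_N$ be built from the sites $k+1,\dots,N$, with the same $M\le N-k$.

**Lemma 2.5.** *Let $|y|=r^*$ and $h_i=\xi_i\cdot y$. For large $N$, on $\{\omega_N'\le1\}$,*
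$$
\mathbb E_k\sum_{s\in\{-1,1\}^k}\big|(\mu_N-\nu_h)(\sigma_1=s_1,\dots,\sigma_k=s_k)\big|\le C_k\,\rho'_N(d(z,y)^2)^{1/2}.
$$

**Proof.** Let $B_s(z)=\cosh(\beta\sum_{i\le k}s_i\xi_i\cdot z)\,e^{-k\beta|z|^2/2}$. Since $\rho_N'$ is even, the marginal of $\mu_N$ is proportional to $\rho'_N(B_s)$. The marginal of $\nu_h$ is proportional to $B_s(y)$, and $\sum_sB_s(y)\ge c_k$. Differentiating along the segment from $z$ to the nearer of $\pm y$ gives
$$
\mathbb E_k|B_s(z)-B_s(y)|\le C_ke^{C_k|z|^2}d(z,y).
$$
Apply the Cauchy–Schwarz inequality and (2.9). ♢

A *test function on $k$ sites* will mean a polynomial $\psi(\mu)$ in the marginal of $\mu$ on the sites $1,\dots,k$. A countable family of test functions determines convergence of laws of random measures. Take $y=r^*u'_N$. Given $u'_N$, the variables $h_1,\dots,h_k$ are independent $\mathcal N(0,r^{*2})$, so (2.4) gives
$$
|\mathbb E_k\psi(\mu_N)-\kappa(\psi)|\le C_\psi\big(\min(1,D(\rho'_N))^{1/2}+1_{\{\omega'_N>1\}}\big). \tag{2.11}
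$$

**Proof of Corollary 2.** By Lemma 2.5 and Proposition 2.1, the marginal of $\mu_N$ on $k$ sites may be replaced by that of $\nu_h$, with $h_i=r^*\xi_i\cdot u_N'$. Given $u'_N$, the variables $(h_i)_{i\le k}$ and $(\xi_i^\mu)_{i,\mu\le k}$ are jointly Gaussian. Their cross-covariances are zero or of the form $r^*(u'_N)_\mu$. These tend to zero in probability, because $\mathbb E(u'_N)_\mu^2=1/M$. ♢

## 3. Extrema of the symmetry-breaking field

By (2.6), the measure $\rho_N$ lives on directions where $G_N$ is nearly maximal. We show that these directions cannot be predicted until nearly all sites have been seen. Put
$$
\mathcal E=\int_0^1\sqrt{f''(q)}\,dq,\qquad \eta=M^{-1/4}+\alpha^{1/8},\qquad \delta=\eta^{1/11}.
$$
In this section $\eta$ is assumed to be smaller than a constant depending only on $\beta$.

**Proposition 3.1.** *We have*
$$
\mathbb P\big(G_N^*\le(\mathcal E-\eta)\sqrt{NM}\big)\le e^{-c\eta^2M},\qquad
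\mathbb P\big(G_N^*\ge(\mathcal E+\eta)\sqrt{NM}\big)\le2e^{-c\eta^{3/2}M}.
$$

**Proposition 3.2.** *Let $n\le(1-\delta)N$. Let $v$ be a random unit vector such that $(v,\xi_1,\dots,\xi_n)$ is independent of $(\xi_{n+1},\dots,\xi_N)$. Then*
$$
\mathbb E\rho_N(|\hat z\cdot v|>\delta)\le Ce^{-c\sqrt M}.
$$

The exponent $3/2$ is the essential point. If a near-maximum could be predicted, one could stretch the remaining patterns in its direction and raise the maximum at a quadratic cost. The upper tail is too thin to allow this.

Links between small fluctuations and chaos are developed in [C1, E]. For spherical Gaussian spin glasses, Chen and Sen [CS] proved disorder chaos of the ground state, and found the value $\mathcal E$ when $(f'')^{-1/2}$ is concave. Upper tails of ground state energies are studied by replicas in [LFD] and, for Ising spins, rigorously in [CGK+]. We need explicit error terms, so we prove the required bounds directly.

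**Lemma 3.3.** *The function $\gamma_*=-((f'')^{-1/2})'$ is continuous, nonnegative and nondecreasing on $[0,1]$.*

**Proof.** Continuity and nonnegativity follow from (2.3). The product formula
$$
\mathrm{sech}^2y=\prod_{j\ge1}\Big(1+\frac{4y^2}{(2j-1)^2\pi^2}\Big)^{-2}
$$
shows that $\varphi''(y)=(\beta r^*)^2\,\mathbb Ee^{-Sy^2/2}$, where $S\ge0$ is a convergent sum of independent Gamma variables. Let $S'$ be an independent copy, and let $g,g'$ be standard Gaussian with correlation $q$. Then
$$
f''(q)=\mathbb E\varphi''(g)\varphi''(g')=(\beta r^*)^4\,\mathbb E\,h(q)^{-2},\qquad h(q)=\big((1+S)(1+S')-SS'q^2\big)^{1/4}.
$$
Each $h$ is positive and concave. The map $h\mapsto(\mathbb Eh^{-2})^{-1/2}$ is increasing, and it is concave by the reverse Minkowski inequality. Hence $(f'')^{-1/2}$ is concave. ♢

Let $T$ be a finite subset of the unit sphere, and let $H$ be the centered Gaussian process on $T$ with covariance $Mf(u\cdot u')$. The next lemma is a zero-temperature form of Guerra's bound [G] for fractional moments, as in [T].

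**Lemma 3.4.** *For $t>0$, $\ \ln\mathbb E\exp(t\max_TH)\le M(t\mathcal E+Ct^3)$.*

**Proof.** We use the following property of Ruelle cascades [P, Theorem 2.9]. Let $(w_a)_{a\in\mathbb N^{k+1}}$ be the weights of a cascade with parameters $0<\zeta_0<\dots<\zeta_k<1$. Attach independent marks to the vertices of the tree, identically distributed within each level. Let $Y_a$ be a fixed function $Y$ of the marks on the path to $a$, with $\mathbb Ee^{\zeta_kY}<\infty$. Then $\mathbb E\ln\sum_aw_ae^{Y_a}$ is obtained from $Y$ by applying $\zeta_l^{-1}\ln\mathbb E_le^{\zeta_l(\cdot)}$ for $l=k,\dots,0$, where $\mathbb E_l$ integrates the mark of level $l$.

Take $0=q_0<\dots<q_k=1$ and $t<\gamma_1<\dots<\gamma_k<b$. Let $\gamma=\gamma_l$ on $[q_{l-1},q_l)$, and put
$$
B(q)=\sqrt{f''(0)}+\int_0^qf''\gamma,\qquad \theta(q)=qf'(q)-f(q).
$$
We use the cascade with $\zeta_0=t/b$ and $\zeta_l=\gamma_l/b$.

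If $a_0=a_0'$, let $q(a,a')=q_l$, where $l$ is the last level at which the two paths agree. Otherwise let $q(a,a')=0$. Let $U_a\in\mathbb R$ and $V_a\in\mathbb R^M$ be sums of independent Gaussian marks along levels $1,\dots,k$, with covariances $\theta(q(a,a'))$ and $f'(q(a,a'))I$. At level $0$ place independent copies $H_{a_0}$ of $H$. Compare the two processes
$$
H_{a_0}(u)+\sqrt M\,U_a\qquad\text{and}\qquad\sqrt M\,V_a\cdot u .
$$
When $a_0\ne a_0'$, both covariances vanish. Otherwise their difference is
$$
M\big(f(u\cdot u')-f(q)-f'(q)(u\cdot u'-q)\big),\qquad q=q(a,a').
$$
This is nonnegative by convexity, and it vanishes on the diagonal. By Gaussian interpolation, $b^{-1}\mathbb E\ln\sum_{a,u}w_ae^{b(\cdot)}$ is no larger for the first process than for the second.

For the first process, the recursion shows that this quantity is at least
$$
\frac1t\ln\mathbb Ee^{t\max_TH}+\frac M2\int_0^1\gamma\theta',\qquad\text{where}\quad\int_0^1\gamma\theta'=B(1)-\int_0^1B .
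$$
For the second, insert $\sqrt M\,V_a\cdot u\le\frac M2B(1)+|V_a|^2/(2B(1))$ into the recursion. With $\Delta=f'(q_l)-f'(q_{l-1})$, each coordinate satisfies
$$
\frac1{\gamma_l}\ln\mathbb E\exp\frac{\gamma_l(y+g\sqrt\Delta)^2}{2B(q_l)}=\frac{y^2}{2B(q_{l-1})}+\frac12\int_{q_{l-1}}^{q_l}\frac{f''}B .
$$
The resulting upper bound is $b^{-1}\ln|T|+\frac M2\big(B(1)+\int_0^1f''/B\big)$. Letting $b\to\infty$, we obtain
$$
\frac1{tM}\ln\mathbb Ee^{t\max_TH}\le\frac12\int_0^1\Big(B+\frac{f''}B\Big)=\mathcal E+\frac12\int_0^1\frac{(B-\sqrt{f''})^2}{B}.
$$
By Lemma 3.3, we may let $\gamma$ converge uniformly to $\gamma_*+t$. Then $B\to\sqrt{f''}+tf'$, and the last integral is at most $Ct^2$. ♢

For the lower bound we build a good point from orthogonal increments, following the idea of the algorithms in [S, EMS].

**Lemma 3.5.** *If $T$ is an $\varepsilon$-net of the sphere, then $\mathbb E\max_TH\ge M(\mathcal E-CM^{-1/2}-C\varepsilon^{1/2})$.*

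**Proof.** Truncate the series (2.3) to a nonzero polynomial $\tilde f$. This removes an independent centered process, so it cannot increase the expected maximum. Realize the truncated process as $\sqrt M\langle\Psi(u),\Gamma\rangle$. Here $\Gamma$ is a finite-dimensional standard Gaussian vector, and $\Psi$ is a polynomial map with $\langle\Psi(y),\Psi(y')\rangle=\tilde f(y\cdot y')$. By Lemma 2.2, the expected maxima over $T$ and over the whole sphere differ by at most $CM\varepsilon^{1/2}$, uniformly in the truncation.

Let $k=\lfloor\sqrt M\rfloor$ and fix a unit vector $e_1$. We construct orthonormal vectors $e_2,\dots,e_k$ recursively. Put $y_0=0$ and $y_j=k^{-1/2}(e_1+\dots+e_j)$. For $1\le j<k$, define on $\{e_1,\dots,e_j\}^\perp$ the linear map
$$
A_je=\partial_e\Psi(y_j)-\partial_e\Psi(y_{j-1}),
$$
and set $w_j=A_j^T\Gamma$ and $e_{j+1}=w_j/|w_j|$.

Let $\Delta_j=\tilde f'(j/k)-\tilde f'((j-1)/k)$. Differentiating the covariance gives
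$$
\langle\partial_e\Psi(y),\partial_{e'}\Psi(y')\rangle=\tilde f'(y\cdot y')\,e\cdot e'+\tilde f''(y\cdot y')(e\cdot y')(e'\cdot y).
$$
Since $y_i\cdot y_j=\min(i,j)/k$, we find
$$
A_j^TA_j=\Delta_jI,\qquad A_i^TA_j=0\ \ (i<j),\qquad\langle\Psi(y_k),A_je\rangle=\Delta_j\,e\cdot y_k .
$$
Thus step $j$ reveals $\Gamma$ on a subspace that is determined by the earlier steps and orthogonal to those already revealed. Given the past, $w_j$ is Gaussian with covariance $\Delta_jI$ in dimension $M-j$. The conditional mean of $\Gamma$ given all steps is $\sum_jA_jw_j/\Delta_j$. Consequently
$$
\mathbb E\langle\Psi(y_k),\Gamma\rangle=\sum_{j<k}\frac{\mathbb E|w_j|}{\sqrt k}\ge\frac{\sqrt{M-k}}{k}\sum_{j=0}^{k-2}\sqrt{\tilde f''(j/k)} .
$$
As the truncation is removed, the right side tends to a number at least $\sqrt M(\mathcal E-CM^{-1/2})$. Since $|y_k|=1$, the lemma follows. ♢

**Proof of Proposition 3.1.** We use Lindeberg's replacement method (see [C2]). Let $T$ be an $\alpha$-net with $\ln|T|\le M\ln(3/\alpha)$. Put $b=\alpha^{-1/6}$ and
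$$
\Sigma=\sum_{u\in T}e^{b\sqrt\alpha\,G_N(u)},\qquad\Sigma'=\sum_{u\in T}e^{bH(u)}.
$$
We claim that, for $0<\zeta\le1$,
$$
|\mathbb E\ln\Sigma-\mathbb E\ln\Sigma'|\le CM,\qquad\ln\mathbb E\Sigma^\zeta\le\ln\mathbb E\Sigma'^{\,\zeta}+C\zeta M. \tag{3.1}
$$

Replace the $N$ summands of $G_N$, one at a time, by independent Gaussian processes with covariance $f$. At each step, condition on the other summands. They determine a probability measure $\pi$ on $T$, and the summand $V$ in question contributes a factor $e^{K(\tau)}$, where $K(\tau)=\ln\pi(e^{\tau V})$ and $\tau=b\sqrt\alpha=\alpha^{1/3}$.

The expected Taylor coefficients of $K$ and of $e^{\zeta K}$ at zero, up to order two, depend only on the mean and covariance of $V$. On $[0,1]$, Hölder's inequality bounds both $|K'''|$ and $\zeta^{-1}|(e^{\zeta K})'''|$ by $C\pi(e^{C|V|})$. The latter has bounded expectation, since the variables $V(u)$ are uniformly subgaussian. One replacement therefore changes $\mathbb EK$ by at most $C\tau^3$. It changes $\mathbb Ee^{\zeta K}$ by a factor at most $1+C\zeta\tau^3$, because $\mathbb Ee^{\zeta K}\ge1$. As $N\tau^3=M$, this proves (3.1).

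Now $b^{-1}(M+\ln|T|)\le CM\alpha^{1/7}$. So (3.1) and Lemma 3.5 give
$$
\mathbb EG_N^*\ge(\mathcal E-CM^{-1/2}-C\alpha^{1/7})\sqrt{NM}\ge(\mathcal E-\eta/2)\sqrt{NM}.
$$
The maximum is a $C\sqrt N$-Lipschitz function of $\xi$, and Gaussian concentration gives the first assertion.

For $0<t\le1$, (3.1) with $\zeta=t/b$ and Lemma 3.4 give
$$
\ln\mathbb E\exp\big(t\sqrt\alpha\max_TG_N\big)\le M\big(t\mathcal E+Ct^3+Ct\alpha^{1/7}\big).
$$
By (2.5), $G_N^*-\max_TG_N\le C\alpha^{1/2}\sqrt{NM}$ outside an event of probability $e^{-M}$. The probability in the second assertion is thus at most $e^{-M}+\exp(M(Ct^3-t\eta/2))$. Take $t=c\sqrt\eta$. ♢

We next describe the stretching, which will be used twice. Let $J$ be a set of $\ell$ sites, $v$ a unit vector independent of these sites, and $s>0$ small. Put
$$
\tilde\xi_i=\xi_i+s(\xi_i\cdot v)v\quad(i\in J),
$$
and leave the other sites unchanged. Given $v$ and the other sites, the density of the new law with respect to the old has second moment $(1-(2s+s^2)^2)^{-\ell/2}$. By the Cauchy–Schwarz inequality, for every event $A$,
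$$
\mathbb P(\tilde\xi\in A)^2\le e^{C\ell s^2}\,\mathbb P(\xi\in A). \tag{3.2}
$$
For a unit vector $u$, let $\tilde u=u+s(u\cdot v)v$. With $L(t)=\mathbb E\varphi(tg)$,
$$
\sum_{i\in J}\varphi(\tilde\xi_i\cdot u)=\overline W_J(r^*\tilde u)+\ell L(|\tilde u|),\qquad|\tilde u|^2=1+(2s+s^2)(u\cdot v)^2. \tag{3.3}
$$
The function $L$ is convex, $L(1)=0$, and $b_0:=L'(1)>0$.

**Proof of Proposition 3.2.** Let $A$ be the event that some unit vector $u$ satisfies
$$
|u\cdot v|>\delta\qquad\text{and}\qquad G_N(u)\ge(\mathcal E-2\eta)\sqrt{NM}.
$$
Stretch the last $\ell=\lceil\delta N\rceil$ sites along $v$, with $s=4\eta\sqrt\alpha/(b_0\delta^3)\le\sqrt\alpha$. For $u$ as above, $|\tilde u|\ge1+s\delta^2$, so $\ell L(|\tilde u|)\ge4\eta\sqrt{NM}$. By (2.5), outside an event of probability $e^{-M}$,
$$
|\overline W_J(r^*\tilde u)-\overline W_J(r^*u)|\le Cs^{1/2}\sqrt{NM}\le\eta\sqrt{NM}
$$
for all $u$. On $A$, apart from this exceptional event, the stretched field therefore has maximum at least $(\mathcal E+\eta)\sqrt{NM}$.

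We have $\ell s^2\le C\eta^2\delta^{-5}M=C\eta^{17/11}M$, and $17/11>3/2$. Thus (3.2) and Proposition 3.1 give
$$
\mathbb P(A)\le e^{-M}+\big(2e^{C\eta^{17/11}M-c\eta^{3/2}M}\big)^{1/2}\le Ce^{-c\sqrt M}.
$$

Suppose that $A$ fails, that $G_N^*>(\mathcal E-\eta)\sqrt{NM}$, and that $\lambda_N\le C\sqrt\alpha$. These three conditions hold with probability at least $1-Ce^{-c\sqrt M}$. Then $|\hat z\cdot v|>\delta$ implies $G_N^*-G_N(\hat z)\ge\eta\sqrt{NM}$. By (2.6),
$$
\rho_N(|\hat z\cdot v|>\delta)\le\exp\big((C\alpha^{1/6}-\eta)\sqrt{NM}\big)\le e^{-c\sqrt M}.\qquad♢
$$

## 4. Volume dependence: superstate and empirical metastate

From now on $M(N)$ satisfies the hypotheses of Theorem 3. Write $\delta_n$ for the value of $\delta$ in volume $n$, so that $\delta_n\to0$. Fix a test function $\psi$ on $k$ sites and put $F_n=\psi(\mu_n)$. Constants may now depend on $\psi$.

The idea is to regard $F_n$ as a function of $\xi_1,\dots,\xi_k$. Its mean in these variables is given by (2.11), and Proposition 3.2 makes its gradients in different volumes almost orthogonal.

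Let $\nabla=(\nabla_1,\dots,\nabla_k)$ be the gradient in these variables. For $A\subset\{-1,1\}^k$,
$$
\nabla_i\mu_n(A)=\beta\,\mu_n\big((1_A-\mu_n(A))\,\sigma_i\,m_n\big).
$$
Since $m_n$ is the conditional mean of $z$ given the spins,
$$
|v\cdot\nabla_iF_n|\le C\rho_n(|z\cdot v|),\qquad|\nabla F_n|\le CR_n, \tag{4.1}
$$
where $R_n=\rho_n(|z|^2)^{1/2}\le1+\|\xi\|/\sqrt n$. For large $n$ and $1\le p\le n$, Gaussian concentration gives $\|R_n\|_p\le C$.

**Lemma 4.1.** *Let $n$ be large and $n'\le(1-\delta_n)n$. Let $V\in(\mathbb R^{M(n)})^k$ be random, with $(V,\xi_1,\dots,\xi_{n'})$ independent of $(\xi_{n'+1},\dots,\xi_n)$. For $1\le p\le n/4$,*
$$
\|V\cdot\nabla F_n\|_p\le C\,\|V\|_{2p}\big(\delta_n+e^{-c\sqrt{M(n)}/p}\big).
$$

**Proof.** By (4.1) and the Cauchy–Schwarz inequality,
$$
|V_i\cdot\nabla_iF_n|\le C|V_i|R_n\big(\delta_n+\rho_n(|\hat z\cdot\hat V_i|>\delta_n)^{1/2}\big).
$$
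Apply Hölder's inequality with exponents $2p,4p,4p$, and then Proposition 3.2. ♢

**Proof of Theorem 3.** We use induction on $l$. The case $l=1$ is Corollary 2. Let $n_j=\lfloor t_jN\rfloor$ and $n=n_l$. Let $A$ be a product of test functions on $k$ sites, evaluated at $\mu_{n_1},\dots,\mu_{n_{l-1}}$, and of a smooth compactly supported function of $(\xi_i^\mu)_{i,\mu\le k}$.

For $i\le k$ let $\xi_i^{(t)}=t\xi_i+\sqrt{1-t^2}\,\xi_i'$, where $\xi'$ is an independent copy, and leave the other sites unchanged. The Gaussian covariance formula gives
$$
\mathbb E[AF_n]-\mathbb E[\mathbb E_kA\;\mathbb E_kF_n]=\int_0^1\mathbb E\big[(\nabla A)(\xi^{(t)})\cdot\nabla F_n(\xi)\big]\,dt .
$$
The vector $(\nabla A)(\xi^{(t)})$ is bounded in $L^2$ and involves no site beyond $n_{l-1}$. By Lemma 4.1 with $p=1$, the right side tends to zero. By (2.11) and Proposition 2.1(i), $\mathbb E_kF_n\to\kappa(\psi)$ in $L^1$. Hence $\mathbb E[AF_n]-\kappa(\psi)\,\mathbb EA\to0$, which completes the induction. ♢

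**Proof of Theorem 4(i) and (ii).** Let $T_N=\frac1N\sum_{\sqrt N\le n\le N}F_n$. It differs from $\kappa_N(\psi)$ by $O(N^{-1/2})$. By (2.11) and Proposition 2.1(ii), applied to the sites $k+1,k+2,\dots$,
$$
\mathbb E_kT_N\to\kappa(\psi)\quad\text{almost surely}. \tag{4.2}
$$

The Maurey–Pisier inequality [LT, Section 1.1], applied under $\mathbb E_k$, gives
$$
\|T_N-\mathbb E_kT_N\|_{2p}^2\le Cp\,\big\||\nabla T_N|^2\big\|_p\le\frac{Cp}{N^2}\sum_{\sqrt N\le n'\le n\le N}\|\nabla F_{n'}\cdot\nabla F_n\|_p .
$$
Let $\bar\delta_N=\max_{\sqrt N\le n\le N}\delta_n$. For $n'\le(1-\delta_n)n$ we use Lemma 4.1 with $V=\nabla F_{n'}$. There are at most $C\bar\delta_NN^2$ other pairs, and for these we use (4.1). For $1\le p\le\sqrt N/4$ we obtain
$$
\|T_N-\mathbb E_kT_N\|_{2p}^2\le Cp\Big(\bar\delta_N+e^{-c\sqrt{M(\lfloor\sqrt N\rfloor)}/p}\Big). \tag{4.3}
$$
Taking $p=1$ and using (4.2) proves (i).

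Under the hypothesis of (ii), $\bar\delta_N\le C(\ln\ln N)^{-100/88}$, so the right side of (4.3) tends to zero for $p=\ln\ln N$. For every $\varepsilon>0$ and large $N$, Markov's inequality then gives
$$
\mathbb P(|T_N-\mathbb E_kT_N|>\varepsilon)\le e^{-2p}=(\ln N)^{-2}.
$$
This is summable along $N=\lfloor\theta^j\rfloor$ for every $\theta>1$. Hence $\kappa_N(\psi)\to\kappa(\psi)$ almost surely along these sequences. Since the $F_n$ are bounded, letting $\theta\downarrow1$ through rational values gives convergence along all $N$. ♢

For part (iii) we show that, when $M$ grows very slowly, rare fluctuations lock the system to the first pattern over a long range of volumes. Let $e_1$ be the first coordinate vector.

**Lemma 4.2.** *If in addition $M(N)=o(\ln\ln N)$, then almost surely*
$$
\liminf_{N\to\infty}\frac1N\sum_{n\le N}\min\big(1,\rho_n(d(z,r^*e_1)^2)\big)=0 .
$$

**Proof.** Fix $\varepsilon\in(0,1)$. Call $n$ *aligned* if $G_n(e_1)-G_n(u)\ge\sqrt n$ for all unit vectors $u$ with $(u\cdot e_1)^2\le1-\varepsilon$.

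By (2.5), almost surely $\lambda_n=O(\sqrt{\ln n/n})$, so $n\omega_n=o(\sqrt n)$. By (2.8) and Markov's inequality, aligned $n$ then satisfy $\rho_n(d(z,r^*e_1)^2)\le C\varepsilon+o(1)$.

Let $N_j=j!$ and $M_j=M(N_j)$, so that $M_j=o(\ln j)$. Let $A_j$ be the event that all but $2\varepsilon N_j$ of the integers $n\le N_j$ are aligned. It suffices to show that almost surely infinitely many $A_j$ occur.

Work in dimension $M_j$, which contains the spheres of all volumes $n\le N_j$. By (2.5) with $t=j^{1/4}$, the event
$$
E_j=\Big\{\sup_u|G_{N_{j-1}}(u)|\le\sqrt{N_jM_j}\Big\}
$$
holds for all large $j$, almost surely. Condition on $\mathcal F_{N_{j-1}}$ and assume $E_j$. Stretch the sites in $(N_{j-1},N_j]$ along $e_1$, with $s=K\sqrt{M_j/N_j}$ for a constant $K$.

Take $n\in[\varepsilon N_j,N_j]$ and $J=(N_{j-1},n]$, so that $|J|\ge\varepsilon N_j/2$ for large $j$. With probability at least $1-e^{-M_j}$, we have $[\overline W_J]\le C\sqrt{N_jM_j}$. If $(u\cdot e_1)^2\le1-\varepsilon$, then $1+s-|\tilde u|\ge s\varepsilon/2$. By (3.3), the stretched field satisfies
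$$
\tilde G_n(e_1)-\tilde G_n(u)\ge\big(b_0K\varepsilon^2/4-C\big)\sqrt{N_jM_j}\ge\sqrt n ,
$$
provided that $K=K(\varepsilon)$ is large. By Markov's inequality, the stretched disorder belongs to $A_j$ with conditional probability at least $1-e^{-M_j}/\varepsilon\ge1/2$. From the conditional form of (3.2),
$$
\mathbb P(A_j|\mathcal F_{N_{j-1}})\ge\tfrac14e^{-CK^2M_j}\ge1/j
$$
on $E_j$, for large $j$. Lévy's conditional Borel–Cantelli lemma completes the proof. ♢

**Proof of Theorem 4(iii).** Apply Lemma 4.2 to the sites $3,4,\dots$, and condition on these sites. We obtain a sequence of volumes along which the averages of $\min(1,\rho'_n(d(z,r^*e_1)^2))$ vanish. By Lemma 2.5 with $k=2$ and $y=r^*e_1$, along this sequence
$$
\frac1N\sum_{n\le N}\mu_n(\sigma_1\sigma_2)\longrightarrow\tanh(\beta r^*\xi_1^1)\tanh(\beta r^*\xi_2^1)
$$
in $L^1$ with respect to the first two sites. Almost surely, therefore, these averages have a nonzero limit point. By (i), they almost surely also have the limit point $\int\mu(\sigma_1\sigma_2)\,\kappa(d\mu)=0$. Hence $\kappa_N$ does not converge. ♢
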